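# Where the Hyperparameters Go: Escape of the Bias Scale in Hierarchical Trace-Class Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical trace-class neural network (TNN) priors have two hyperparameters, the weight scale $\sigma_A$ and the bias scale $\sigma_b$. We ask where their posterior settles as the sample size $N$ grows, and show that it need not settle at all. Suppose that the data come from any non-constant finite ReLU network with at least two inputs, and that the hyperpriors are log-normal. For every depth and every decay exponent $s>1/2$, the posterior at width $w$ (polynomial in $N$, or infinite) places $\sigma_b$ at $\min\{w,N^{1/(2s)}\}$ and $\sigma_A$ at $1$, up to logarithmic factors. We also find the log-evidence to leading order, with its constant. The escape of $\sigma_b$ makes almost all redundant units linear or inactive, and the posterior contracts at the parametric rate up to logarithms. With one hidden layer, the same mechanism gives an oracle inequality for the untempered posterior at an arbitrary regression function.

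## 1 Introduction

This work concerns the large-sample behaviour of the hierarchical model of Chada, Cotter, Law and Liang [1]. Given data $\mathcal D$, their target is
$$
\pi(\theta,\mu\mid\mathcal D)\propto\pi(\mathcal D\mid\theta)\,\bar\pi(\theta\mid\mu)\,\pi_0(\mu),\qquad \mu=(\sigma_A,\sigma_b),
$$
where $\bar\pi$ is a TNN prior [2, 3] and $\pi_0$ is log-normal. They run a pseudo-marginal chain for $\mu$ at each width $2^l$, and combine the chains in a multilevel estimator. Their analysis keeps the data fixed. It is then natural to ask which values of $\mu$ these chains will find when data are plentiful, and whether different levels will find the same ones.

For Gaussian series priors, a learned scale is known to drift with $N$, although rescaling can gain only a limited amount of smoothness [4, 5]. The effect studied here has a different source. The ratio $\sigma_b/\sigma_A$ controls how many units switch on or off inside the input domain, an elementary fact used in prior design [6]; large biases have also been used to sparsify activations [7]. We show that the posterior exploits this fact unprompted, and we determine by how much. For a finite true network and a fixed finite architecture, the negative log-evidence is $O(\log N)$ [8]. In the wide hierarchical model its order turns out to be $(\log N)^2$.

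Adaptive contraction for Bayesian networks has been obtained with an $N$-dependent prior on the width [9], and with heavy-tailed weights at $N$-dependent scales [10, 11]. Nguyen, Westerhout and Arbel [12] use a fixed prior with random finite width. The shallow results [11, 12] concern tempered posteriors, with smoothness at most $2$ and $1$ respectively. Corollary 3.1 below treats the untempered posterior under a fixed prior with no random architecture. Our loss is the in-sample $L^2$ norm, whereas those works use population losses.

### 1.1 Contributions

- **Location of the hyperparameters.** We locate the hyperparameter posterior up to logarithmic factors, at every depth and across the multilevel hierarchy (Theorem 3.1). We know of no earlier result of this type for neural network priors.
- **Evidence and contraction.** We find the leading term of the log-evidence and prove near-parametric contraction. Bounded hyperparameters instead incur a polynomial log-evidence penalty (Theorem 3.2).
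- **Arbitrary regression functions.** We prove an oracle inequality over finite networks. It holds without tempering for one hidden layer, and with tempering at every depth (Theorem 3.3).

### 1.2 Outline

Section 2 sets out the model, Section 3 states the results, and Section 4 concludes. Supporting results are collected in Appendix A and the main proofs in Appendix B. Appendix C lists open questions.

## 2 Model Formulation

Let $\mathsf X$ be the closed unit ball of $\mathbb R^n$. We observe
$$
y_i=f_0(x_i)+\varepsilon_i,\qquad i=1,\dots,N,
$$
with deterministic $x_i\in\mathsf X$ and independent standard normal errors. The law of $y$ is $\mathbb P_0$. We identify a function $g$ with its vector of design values when convenient. Then $|g|$ is the Euclidean norm of that vector, and $\|g\|_N=|g|/\sqrt N$.

### 2.1 Trace-class neural network priors

Fix a depth $D\ge2$ and an exponent $s>1/2$. In the prior of [1], the weights of the first, intermediate and last layers have variances $\sigma_A^2i^{-s}$, $\sigma_A^2(ij)^{-s}$ and $\sigma_A^2j^{-s}$. The biases have variances $\sigma_b^2i^{-s}$, and the activation is $t_+=\max\{t,0\}$.

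Multiply the pre-activation of unit $i$ by $i^{s/2}$. By homogeneity, the network becomes
$$
z_{d+1,i}=\sigma_b\beta_{d+1,i}+\sum_j\xi_{d+1,ij}\,h_{d,j},\qquad
h_{d,j}=\sigma_Aj^{-s}(z_{d,j})_+\quad(d\ge1),\qquad f=z_{D,1}.
$$
Here $h_{0,j}$ is $\sigma_A$ times the $j$th coordinate function, $j\le n$, and the $\xi$'s and $\beta$'s are independent standard normals.

Let $\mathcal F_d$ be generated by the first $d$ layers. Given $\mu$ and $\mathcal F_d$, the functions $z_{d+1,i}$ are i.i.d. centred Gaussian processes. A unit is *bent* if its pre-activation vanishes somewhere on $\mathsf X$. Any other unit acts on $\mathsf X$ as the identity or as zero.

Under $\pi_0$, the variables $\log\sigma_A$ and $\log\sigma_b$ are independent non-degenerate normals. We write $\log\sigma_b\sim\mathcal N(b_0,\tau^2)$.

### 2.2 Multilevel Structure

At level $l$, each hidden layer has width $w=2^l$. We allow $w$ to depend on $N$, and we allow $w=\infty$. Suppressing the level, we write $\Pi_\mu$ for the prior given $\mu$ and $\Pi$ for the joint prior. Put
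$$
\ell(f)=\exp\Big(\langle y-f_0,f-f_0\rangle-\tfrac12|f-f_0|^2\Big),\qquad Z=\int\ell\,d\Pi .
$$
Thus $Z$ is the evidence divided by the true likelihood, and the posterior $\Pi(\cdot\mid\mathcal D)$ has density $\ell/Z$ with respect to $\Pi$. The $\lambda$-tempered posterior has density proportional to $\ell^\lambda$.

For a finite ReLU network $f_*$ with widths $m_0=n,m_1,\dots,m_{D-1},m_D=1$, define
$$
q_d=1+m_0+\dots+m_d,\qquad P_*=\sum_{d=0}^{D-1}m_{d+1}q_d .
$$
When the hidden widths are equal, $P_*$ is comparable to the number of parameters.

## 3 Theoretical results

### 3.1 Assumptions

**Assumption 3.1.** We have $n\ge2$ and $w\ge N^\kappa$ for some fixed $\kappa>0$. There are a non-empty open set $U\subset\mathsf X$ and $c_0>0$ such that, for large $N$, every ball in $U$ of radius $\varrho\ge N^{-1/(3n)}$ contains at least $c_0N\varrho^n$ design points.

By the Vapnik–Chervonenkis inequality, the design condition holds almost surely for i.i.d. inputs whose density is bounded below on $U$.

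**Assumption 3.2.** The function $f_0$ is a fixed finite ReLU network of depth $D$, and is not constant on $U$.

### 3.2 Main results

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, and put*
$$
M=\min\{w,\;N^{1/(2s)}\}.
$$
*There is $C<\infty$ such that the posterior probability of each of the following events tends to one in $\mathbb P_0$-probability:*

1. $M(\log N)^{-C}\le\sigma_b\le CM$ *and* $(\log N)^{-C}\le\sigma_A\le(\log N)^C$;
2. *in each hidden layer, at most $(\log N)^C$ of the units with index at most $M$ are bent;*
3. $\|f-f_0\|_N\le(\log N)^CN^{-1/2}$.

*Moreover, with $\mathbb P_0$-probability tending to one,*
$$
\Big|\log Z+\frac{(\log M)^2}{2\tau^2}\Big|\le C\log N\,\log\log N. \tag{3.1}
$$

*Proof.* See Appendix B.1.

The intuition for the exponent is as follows. When $\sigma_A\approx1$, a unit is bent with probability about $1/\sigma_b$. The first unwanted kink therefore has index about $\sigma_b$ and size about $\sigma_b^{-s}$. The data detect it unless its index exceeds $w$ or its size falls below $N^{-1/2}$.

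At infinite width, (3.1) gives $-\log Z\sim(\log N)^2/(8s^2\tau^2)$. The constant does not depend on the true network, the depth or the input dimension.

The theorem also shows that the levels disagree. Up to logarithmic factors, $\sigma_b$ follows $2^l$ until the critical level $(2s)^{-1}\log_2N$. Take two levels in this range which differ by a large multiple of $\log\log N$. Their hyperparameter posteriors have total variation distance tending to one. This is compatible with the complexity theorem of [1], in which $N$ is fixed.

The next result gives the price of preventing the escape.

**Theorem 3.2.** *Let Assumption 3.1 hold and let $f_0$ be arbitrary. There is $c>0$ with the following property. If $\pi_0$ is replaced by any sequence of hyperpriors supported in $[N^{-c},N^c]^2$, such as a fixed point mass, then $\mathbb P_0(\log Z\le-N^c)\to1$.*

*Proof.* See Appendix B.2.

Our last theorem requires neither assumption.

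**Theorem 3.3.** *Fix $K>0$. For each $N$, let $f_*$ be a network of depth $D$ with hidden widths at most $\min\{w,N\}$, and with weights and biases bounded by $N^K$. Put*
$$
\delta_N^2=\|f_*-f_0\|_N^2+\frac{P_*\log N+(\log N)^2}{N}.
$$
*Then the following hold in $\mathbb P_0$-probability, uniformly in the design, $f_0$ and $f_*$.*

1. *If $D=2$, then $\Pi(\|f-f_0\|_N>C\delta_N\sqrt{\log N}\mid\mathcal D)\to0$ for some $C<\infty$.*
2. *For any $D$ and $\lambda\in(0,1)$, the $\lambda$-tempered posterior mass of $\{\|f-f_0\|_N>C_\lambda\delta_N\}$ tends to zero for some $C_\lambda<\infty$.*

**Corollary 3.1.** *Let $D=2$ and $w\ge N$. Suppose $f_0(x)=g(Ox)$, where $O\in\mathbb R^{t\times n}$ has orthonormal rows and $g$ is $\alpha$-Hölder on the unit ball of $\mathbb R^t$, with $0<\alpha<(t+3)/2$. Then the untempered posterior contracts in $\|\cdot\|_N$ at rate*
$$
(\log N/N)^{\alpha/(2\alpha+t)}\sqrt{\log N}.
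$$

*Proof.* See Appendix B.3 for both statements.

This is the usual minimax rate up to logarithms, and the prior does not use $\alpha$, $t$ or $O$.

## 4 Conclusion

When the data come from a finite network, the bias scale of a hierarchical TNN performs model selection. It rises to the smallest order at which the redundant units are invisible, and that order is determined by the width, the sample size and the decay exponent. Theorem 3.1 is asymptotic and its constants are not optimised, so it makes no prediction at small sample sizes such as $N=100$ in the regression experiment of [1].

## A Supporting results

Constants $c,C$ may change from line to line, and never depend on $N$, $w$, $\mu$ or $k$. We write $\mathbb P$ and $\mathbb P_\mu$ for $\Pi$ and $\Pi_\mu$ augmented by an independent $\varepsilon\sim\mathcal N(0,I_N)$. The first lemma contains the standard prior mass and testing arguments [13].

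**Lemma A.1.**

*(a) If $|f-f_0|^2\le E$ on an event $\mathcal B$, then $Z\ge\Pi(\mathcal B)e^{-2E}$ with $\mathbb P_0$-probability at least $1-e^{-E/2}$. The same bound holds for $\int\ell^\lambda d\Pi$, $0<\lambda<1$.*

*(b) Suppose that $\mathbb P_0(y\in\mathcal A,\ Z\ge e^{-E})\to1$ and $\mathbb P(\mathcal S,\ f+\varepsilon\in\mathcal A)=o(e^{-E})$. Then $\Pi(\mathcal S\mid\mathcal D)\to0$ in probability.*

*(c) Let $\mathcal V$ be a family of at most $e^T$ subspaces of $\mathbb R^N$, each containing $f_0$ and of dimension at most $T$. Put*
$$
\mathcal A(\mathcal V)=\{y:|\mathrm{proj}_V(y-f_0)|\le3\sqrt T\text{ for all }V\in\mathcal V\}.
$$
*Then $\mathbb P_0(y\notin\mathcal A(\mathcal V))\le e^{-T}$. If a fixed $f$ satisfies $|f-f_0|\ge\mathrm{dist}(f,V)+5\sqrt T$ for some $V\in\mathcal V$, then $f+\varepsilon\in\mathcal A(\mathcal V)$ with probability at most $e^{-2T}$.*

*Proof.* (a) Let $v$ be the prior mean of $f-f_0$ given $\mathcal B$, so that $|v|^2\le E$. Jensen's inequality gives $\log Z\ge\log\Pi(\mathcal B)+\langle\varepsilon,v\rangle-E/2$. The Gaussian term is below $-E$ with probability at most $e^{-E/2}$. The tempered case is identical.

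(b) By Fubini's theorem, $\mathbb E_0[1_{\mathcal A}(y)\int_{\mathcal S}\ell\,d\Pi]=\mathbb P(\mathcal S,f+\varepsilon\in\mathcal A)$. Apply Markov's inequality.

(c) Gaussian concentration gives $|\mathrm{proj}_V\varepsilon|\le3\sqrt T$ outside probability $e^{-2T}$, and we sum over $V$. For the last claim, $|\mathrm{proj}_V(f-f_0)|\ge5\sqrt T$. Acceptance therefore forces one fixed component of $\varepsilon$ to be at least $2\sqrt T$. ∎

For $0\le d\le D$, define
$$
[g]_d=\sup_{x\ne x'\in\mathsf X}\frac{|g(x)-g(x')|}{(|x-x'|/2)^{2^{-d}}},\qquad\|g\|_{(d)}=|g(0)|+[g]_d .
$$
Then $[g]_{d+1}\le[g]_d$, $[g_+]_d\le[g]_d$ and $\sup g-\inf g\le[g]_d$. The *nonlinear part* of a unit with pre-activation $z$ is
$$
\nu=z_+-1_{\{z(0)>0\}}\,z .
$$
It equals $z_+$ or $(-z)_+$. It vanishes at $0$, and it vanishes identically if the unit is not bent.

**Lemma A.2.** *Let $\sum_j[g_j]_d^2\le L^2$ and $\sum_jg_j(0)^2<\infty$. Then $G=\sum_j\xi_jg_j$ converges almost surely in $\|\cdot\|_{(d+1)}$, and $\mathbb E\exp(c[G]_{d+1}^2/L^2)\le2$. The unit $z=\sigma_b\beta+G$ satisfies*
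$$
\mathbb P(\text{bent})\le\frac{CL}{\sigma_b},\qquad
\mathbb E\Big([\nu]_{d+1}^2\,e^{c[\nu]_{d+1}^2/L^2}\Big)\le\frac{CL^3}{\sigma_b}.
$$

*Proof.* The standard deviation of $G(x)-G(x')$ is at most $L(|x-x'|/2)^{2^{-d}}$. For finite sums, Kolmogorov's continuity theorem therefore gives $\mathbb E[G]_{d+1}\le CL$. Applied to blocks of the series, this gives convergence in mean. The Itô–Nisio and Fernique theorems [14] then give the first two claims.

A bent unit has $|z(0)|\le[G]_{d+1}$. Given $G$, this has probability at most $[G]_{d+1}/\sigma_b$. Since $[\nu]_{d+1}\le[G]_{d+1}1_{\text{bent}}$, the remaining claims follow after halving $c$. ∎

Put $L_d^2=\sum_j[h_{d,j}]_d^2$, so that $L_0=2\sqrt n\,\sigma_A$. For $k\ge2$, Lemma A.2 and Minkowski's inequality give the moment bounds
$$
\|L_{d+1}\|_{L^k}\le C\sqrt k\,\sigma_A\|L_d\|_{L^k},\qquad\|[f]_D\|_{L^k}\le C\sqrt k\,\|L_{D-1}\|_{L^k}.
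$$
Also $S_d^2=\sum_jh_{d,j}(0)^2$ has finite mean, so the network is well defined at $w=\infty$. By Markov's inequality, each of the bounds
$$
L_d\le(C\sqrt k\,\sigma_A)^{d+1},\qquad[f]_D\le(C\sqrt k\,\sigma_A)^D \tag{A.1}
$$
fails with $\Pi_\mu$-probability at most $e^{-k}$.

The following four propositions are proved in Appendices B.4–B.7.

**Proposition A.1 (a large bias scale hides the redundant units).** *Let $f_*$ have hidden widths at most $w$, and parameters bounded by $B\ge1$. Put $m=\max_dm_d$. There is $C_1=C_1(n,D,s)\ge1$ such that the following holds for all $\sigma_A\ge1$, integers $J\ge1$ and $\delta\in(0,1]$. Put $H=(2\sigma_AmB)^{C_1}$. If $\sigma_b\ge HJ$, and either $J\ge w$ or $\delta\ge HJ^{-s}$, then*
$$
\Pi_\mu(\|f-f_*\|_\infty\le\delta)\ge\exp\Big\{-C_1P_*\Big(\log\frac{\sigma_b}\delta+\frac{m^{2s}B^2}{\sigma_A^2}\Big)\Big\}.
$$

**Proposition A.2 (a smaller bias scale is detected).** *Under Assumption 3.1 there is $C_2$ such that the following holds for large $N$ and integers $2\le k\le N^{1/C_2}$. There is a set $\mathcal A_k\subset\mathbb R^N$, not depending on $\mu$, such that $\mathbb P_0(y\notin\mathcal A_k)\le2/k$, and $\mathbb P_\mu(f+\varepsilon\in\mathcal A_k)\le De^{-k}$ whenever*
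$$
k^{C_2}\Big(1+\frac{\sigma_b}{\sigma_A}\Big)\le\min\big\{w,\ (\sigma_A^{2D}N)^{1/(2s)}\big\}. \tag{A.2}
$$

**Proposition A.3 (self-truncation).** *Fix $a>0$ and let $k,N\ge2$. There are $C$ and a family $\mathcal V$ of at most $\exp(k^C\log N)$ subspaces of $\mathbb R^N$, each of dimension at most $k^C$, with the following property. Suppose $\sigma_A\le k^a$ and $\sigma_b\ge Mk^{-a}$. Then, outside $\Pi_\mu$-probability $Ce^{-k}$, each hidden layer has at most $k^C$ bent units of index at most $M$, and $\mathrm{dist}(f,V)\le k^C$ for some $V\in\mathcal V$.*

**Proposition A.4 (one test for all hyperparameters).** *Let $D=2$, $N\ge2$ and $k\in\mathbb N$. There is $\mathcal A\subset\mathbb R^N$ with $\mathbb P_0(y\notin\mathcal A)\le e^{-k}$ such that, for every $\mu$ and $w$,*
$$
\mathbb P_\mu\big(|f-f_0|^2\ge Ck\log N,\ f+\varepsilon\in\mathcal A\big)\le Ce^{-k}.
$$

## B Proofs of Theoretical results

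### B.1 Proof relating to Theorem 3.1

*Lower bound on the evidence.* Apply Proposition A.1 with $f_*=f_0$, $\sigma_A\in[1,2]$ and $\delta=N^{-1/2}$. Then $H$ is at most a constant $H_0\ge1$. Take $J=\lceil H_0^{1/s}M\rceil$ and $\sigma_b\in[H_0J,2H_0J]$. If $M=w$ then $J\ge w$, and otherwise $HJ^{-s}\le N^{-1/2}$. In both cases
$$
\Pi_\mu(\|f-f_0\|_\infty\le N^{-1/2})\ge N^{-C}.
$$
These values of $\mu$ have $\pi_0$-mass at least $\exp\{-(\log M)^2/(2\tau^2)-C\log N\}$. Lemma A.1(a) with $E=\log N$ now shows that, with probability tending to one,
$$
Z\ge\exp\Big\{-\frac{(\log M)^2}{2\tau^2}-C_3\log N\Big\}. \tag{B.1}
$$

Set $k=\lceil(\log N)^3\rceil$. Call an event *negligible* if its posterior probability tends to zero in probability. By (B.1) and Lemma A.1(b), an event $\mathcal S$ is negligible if $\mathbb P(\mathcal S,f+\varepsilon\in\mathcal A)\le Ce^{-k}$ for some $\mathcal A$ with $\mathbb P_0(y\in\mathcal A)\to1$.

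*Lower bound on $\sigma_A$.* By Assumption 3.2 there are two balls in $U$ and $c_2>0$ such that every value of $f_0$ on the first exceeds every value on the second by at least $3c_2$. Let $\mathcal A$ require the sample means of $y$ over these balls to differ by at least $2c_2$. Then $\mathbb P_0(y\in\mathcal A)\to1$.

If $\sigma_A\le1/k$ and $N$ is large, (A.1) gives $\sup f-\inf f\le c_2$ outside probability $e^{-k}$. Hence $\mathbb P_\mu(f+\varepsilon\in\mathcal A)\le e^{-k}+2e^{-cN}$, and $\{\sigma_A\le1/k\}$ is negligible.

*Lower bound on $\sigma_b/\sigma_A$.* For $\sigma_A>1/k$, the right side of (A.2) is at least $Mk^{-D/s}$. Since $M\ge N^c$, Proposition A.2 shows that $\{\sigma_b/\sigma_A\le Mk^{-C}\}$ is negligible for large $C$.

*Upper bound on $\sigma_b$.* For $\log C_4>b_0$, the Gaussian tail bound gives
$$
\pi_0(\sigma_b>C_4M)\le\exp\Big\{-\frac{(\log M)^2}{2\tau^2}-\frac{(\log C_4-b_0)\log M}{\tau^2}\Big\}.
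$$
For large $C_4$ this is of smaller order than the right side of (B.1). By Lemma A.1(b) with $\mathcal A=\mathbb R^N$, the event $\{\sigma_b>C_4M\}$ is negligible.

Outside these three events, $\sigma_b\ge Mk^{-C-1}$ and $\sigma_A\le C_4k^C$. This proves claim 1.

*Upper bound on the evidence.* Let $\Omega$ be the event in claim 1. With probability tending to one,
$$
Z\le2\int_\Omega\ell\,d\Pi\le N\pi_0(\Omega)\le N\exp\Big\{-\frac{(\log M-C\log\log N-b_0)^2}{2\tau^2}\Big\},
$$
where the middle step is Markov's inequality. Together with (B.1), this proves (3.1).

*Claims 2 and 3.* Proposition A.3 applies throughout $\Omega$, with a fixed $a$. Its exceptional event is therefore negligible, which proves claim 2. Add $f_0$ to each subspace in $\mathcal V$, and apply Lemma A.1(c) with $T$ a sufficiently large power of $k$. This shows that $\{|f-f_0|>k^C\}$ is negligible for large $C$, which is claim 3. ∎

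### B.2 Proof relating to Theorem 3.2

Take $k=\lceil N^{2c}\rceil$. If $c$ is small and $N$ is large, then $k\le N^{1/C_2}$ and (A.2) holds throughout $[N^{-c},N^c]^2$. Hence $\mathbb E_0[Z1_{\mathcal A_k}(y)]\le De^{-k}$. Markov's inequality gives
$$
\mathbb P_0(\log Z>-N^c)\le2/k+De^{N^c-k}\to0.\qquad∎
$$

### B.3 Proof relating to Theorem 3.3 and Corollary 3.1

Apply Proposition A.1 with $B=N^K$, $\delta=N^{-1/2}$ and $\sigma_A\in[N^{s+K},2N^{s+K}]$. Then $H\le N^{C_5}$ for some $C_5$. Take $J=\lceil N^{(C_5+1/2)/s}\rceil$ and $\sigma_b\in[N^{C_5}J,2N^{C_5}J]$. These values of $\mu$ have $\pi_0$-mass at least $e^{-C(\log N)^2}$, so
$$
\Pi(\|f-f_*\|_\infty\le N^{-1/2})\ge\exp\{-CP_*\log N-C(\log N)^2\}.
$$
By Lemma A.1(a), $Z\ge e^{-E}$ with probability tending to one, where $E=\lceil CN\delta_N^2\rceil$. Claim 1 follows from Proposition A.4 with $k=2E$, and Lemma A.1(b).

For claim 2, the tempered normalising constant has the same lower bound, while $\mathbb E_0\ell(f)^\lambda=\exp\{-\lambda(1-\lambda)|f-f_0|^2/2\}$. Markov's inequality finishes the proof, as in [15].

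For the corollary, [16, Corollary 2.4(3)] approximates $g$ uniformly within $Cm^{-\alpha/t}$ by a network with $m$ hidden units. Its inner parameters are bounded by one, and its outer weights have $\ell^1$ norm at most $Cm^{(t+3-2\alpha)/(2t)}$. Compose this network with $O$, take $m=\lceil(N/\log N)^{t/(2\alpha+t)}\rceil$, and note that $P_*\le Cm$. ∎

### B.4 Proof relating to Proposition A.1

Write $x\lesssim x'$ for $x\le(2\sigma_AmB)^Cx'$, where $C$ depends only on $n,D,s$, and not on $C_1$. Put $\eta=\delta/H$, so that $1_{\{w>J\}}J^{-s}\le\eta\le1$.

Call the indices $i\le m_d$ the *head* of layer $d$, and the others its *tail*. Let $V_d$ be the span of the constant function and the head features $h_{d',j}$ with $d'\le d$. Then $\dim V_d\le q_d$.

We define remainders recursively. Put $r_{d,j}=0$ in the head. Set
$$
\rho_{d+1,i}=\sum_j\xi_{d+1,ij}\,r_{d,j},
$$
and for a tail unit set
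$$
r_{d+1,i}=\sigma_Ai^{-s}\big(1_{\{z_{d+1,i}(0)>0\}}\rho_{d+1,i}+\nu_{d+1,i}\big).
$$
All of these functions vanish at $0$. By induction,
$$
h_{d,j}-r_{d,j}\in V_d,\qquad z_{d+1,i}-\rho_{d+1,i}\in V_d .
$$

Let $R_d^2=\sum_j[r_{d,j}]_d^2$, and let $z^*_{d,i}$ be the pre-activations of $f_*$. We construct decreasing events $\mathcal G_d\in\mathcal F_d$ on which
$$
L_d\lesssim1,\qquad S_d\lesssim\sigma_b,\qquad R_d\lesssim\eta,\qquad\max_{i\le m_d}\|z_{d,i}-z^*_{d,i}\|_\infty\lesssim\eta. \tag{B.2}
$$
For $d=0$ the first three bounds always hold and the last is omitted. For $d=D$ only the last is needed. We now condition on $\mathcal F_d$ and work on $\mathcal G_d$.

*Head units.* Fix $i\le m_{d+1}$, and abbreviate $z=z_{d+1,i}$ and $\rho=\rho_{d+1,i}$. By Lemma A.2 and Markov's inequality, with probability at least $1/2$,
$$
\|\rho\|_{(d+1)}\le CR_d,\qquad\|z-\rho\|_{(d+1)}\le Y:=C(\sigma_b+S_d+L_d+R_d).
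$$
The ball of radius $Y$ in $V_d$ is covered by $(1+2Y/\eta)^{q_d}$ balls of radius $\eta$. So $z$ lies in some ball of radius $\eta+CR_d$ with probability at least $\frac12(1+2Y/\eta)^{-q_d}$. By Anderson's inequality, the centred ball has at least this probability.

Let $z^\sharp$ be obtained by applying the weights and bias of unit $(d+1,i)$ of $f_*$ to the actual activations $(z_{d,j})_+$, $j\le m_d$, or to the inputs if $d=0$. This corresponds to a shift of $(\beta,\xi)$ with squared norm at most $q_dm^{2s}B^2/\sigma_A^2$. The Cameron–Martin inequality for symmetric sets gives
$$
\Pi_\mu\big(\|z-z^\sharp\|_{(d+1)}\le\eta+CR_d\mid\mathcal F_d\big)
\ge\exp\Big\{-Cq_d\Big(\log\frac{\sigma_b}\delta+\frac{m^{2s}B^2}{\sigma_A^2}\Big)\Big\}. \tag{B.3}
$$
Here we used $\sigma_b\ge H\ge2\sigma_AmB$ to bound $\log(1+2Y/\eta)$. On the event in (B.3), the bounds (B.2) imply
$$
[z]_{d+1}\lesssim1,\qquad|z(0)|\lesssim\sigma_b,\qquad\|z-z^*_{d+1,i}\|_\infty\lesssim\eta .
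$$

*Tail units.* The probability that some tail unit with $i\le J$ is bent is at most $CJL_d/\sigma_b\le CL_d/H$. This is at most $1/8$ if $C_1$ is large. Summing over the tail of layer $d+1$, Lemma A.2 also gives
$$
\mathbb E\sum_ii^{-2s}[z_{d+1,i}]_{d+1}^2\le CL_d^2,\qquad
\mathbb E\sum_ii^{-2s}z_{d+1,i}(0)^2\le C(\sigma_b^2+S_d^2),
$$
$$
\mathbb E\sum_ii^{-2s}\big([\rho_{d+1,i}]_{d+1}^2+1_{\{i>J\}}[\nu_{d+1,i}]_{d+1}^2\big)
\le CR_d^2+C1_{\{w>J\}}\frac{J^{1-2s}L_d^3}{\sigma_b}\lesssim\eta^2 .
$$
Thus, with probability at least $1/2$, no tail unit with $i\le J$ is bent and each of the three sums is at most eight times its bound.

Let $\mathcal G_{d+1}$ be the intersection of $\mathcal G_d$, this tail event and the $m_{d+1}$ head events. Then (B.2) holds at layer $d+1$. The tail event and the head events are conditionally independent. Multiplying their probabilities over all layers gives the stated bound. Finally, on $\mathcal G_D$ we have $\|f-f_*\|_\infty\lesssim\delta/H$, so $\|f-f_*\|_\infty\le\delta$ if $C_1$ is large. ∎

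### B.5 Proof relating to Proposition A.2

Choose $x_*\in U\setminus\{0\}$ and a unit vector $\omega\perp x_*$. This is the only use of $n\ge2$. Fix $t_0\in(0,1)$ such that $U$ contains the ball of radius $2t_0$ about $x_*$. Put
$$
\Delta=\frac{t_0}k,\qquad C_0=3+\frac3{|x_*|},\qquad\varrho=\frac{\Delta}{16C_0k},\qquad x^{(p)}=x_*+p\Delta\omega\quad(1\le p\le k).
$$
The balls of radius $\varrho$ about the $x^{(p)}$ are disjoint. For large $C_2$ and $N$, each contains at least $N_*=c_0N\varrho^n$ design points. Let $\Lambda g\in\mathbb R^k$ list the averages of $g$ over the design points in these balls, and put
$$
\mathcal A_k=\{y:|\Lambda(y-f_0)|^2\le2k/N_*\}.
$$
Chebyshev's inequality for $\chi^2_k$ gives $\mathbb P_0(y\notin\mathcal A_k)\le2/k$.

Let $\gamma_d$ be the smallest eigenvalue of $\sum_j(\Lambda h_{d,j})(\Lambda h_{d,j})^{\mathsf T}$. Given $\mathcal F_d$, the covariance of $\Lambda z_{d+1,i}$ is at least $\gamma_dI$. Write $r=\sigma_b/\sigma_A$.

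*Step 1: the first layer has $k$ separated kinks.* On the line $x_*+t\omega$, a first-layer pre-activation equals $\sigma_A(at+b)$, where $a=\xi\cdot\omega$ and $b=\xi\cdot x_*+r\beta$. Say that the unit has *type $p$* if
$$
|\xi|\le C_0,\qquad a\in[1,2],\qquad-b/a=(p-1+\vartheta)\Delta\quad\text{for some }\vartheta\in[0,\tfrac14].
$$
Each type has probability at least $c\Delta/(1+r)$, as the following two cases show.

- If $r\ge1$, fix $\xi$ with $a\in[1,2]$ and $|\xi|\le3$. The last condition asks $\beta$ to lie in a subinterval of $[-5,5]$ of length at least $\Delta/(4r)$.
- If $r<1$, fix $a\in[1,2]$ and $|\beta|\le1$, and let the part of $\xi$ orthogonal to $\omega$ and $x_*$ have norm at most one. The condition asks $\xi\cdot x_*/|x_*|$ to lie in a subinterval of $[-3/|x_*|,3/|x_*|]$ of length at least $\Delta/4$.

Put $W=\lceil Ck^2(1+r)\rceil$, which is at most $w$ by (A.2) if $C_2$ is large. All $k$ types occur among the first $W$ units, outside probability $ke^{-2k}\le e^{-k}$.

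Choose one unit of each type. Their activations at the points $x^{(q)}$, divided by $\sigma_A$, form the matrix
$$
F_{qp}=a_p\Delta\,(q-p+1-\vartheta_p)_+ .
$$
Take backward second differences in $q$, padding with zeros. This operation has norm at most $4$. It turns $F$ into $\Delta\,F'\,\mathrm{diag}(a_p)$, where $F'$ is bidiagonal with diagonal entries $1-\vartheta_p\ge3/4$ and subdiagonal entries $\vartheta_p\le1/4$. The smallest singular value of $F$ is therefore at least $\Delta/8$.

Replacing point values by ball averages changes $F$ by at most $kC_0\varrho=\Delta/16$ in operator norm. Hence
$$
\gamma_1\ge\sigma_A^4W^{-2s}(\Delta/16)^2 .
$$

*Step 2: later layers cannot erase the kinks.* We use a small-ball argument in the manner of [17]. Let $1\le d\le D-2$, condition on $\mathcal F_d$, and write $z=z_{d+1,i}$. For each unit vector $v\in\mathbb R^k$,
$$
\langle v,\Lambda(z_+)\rangle-\langle v,\Lambda((-z)_+)\rangle=\langle v,\Lambda z\rangle .
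$$
The right side has absolute value at least $\sqrt{\gamma_d}/2$ with probability at least $1/2$. Since $z$ and $-z$ have the same law, $|\langle v,\Lambda(z_+)\rangle|\ge\sqrt{\gamma_d}/4$ with probability at least $1/4$. So one of the two half-spaces $\{\pm\langle v,\cdot\rangle\ge\sqrt{\gamma_d}/4\}$ has mass at least $1/8$ under the law of $\Lambda(z_+)$.

Half-spaces in $\mathbb R^k$ have VC dimension $k+1$. By the $\epsilon$-net theorem [18], a sample of size $Ck$ meets every half-space of mass at least $1/8$, outside probability $e^{-k}$. Since $Ck\le w$, it follows that
$$
\gamma_{d+1}\ge\sigma_A^2(Ck)^{-2s}\gamma_d/16 .
$$

*Step 3: the output.* Outside probability $(D-1)e^{-k}$, we have shown that
$$
\gamma_{D-1}\ge\gamma_*:=\sigma_A^{2D}(1+r)^{-2s}k^{-C},
$$
where $C$ does not depend on $C_2$. On this event, the density of $\Lambda f$ given $\mathcal F_{D-1}$ and $\varepsilon$ is at most $(2\pi\gamma_*)^{-k/2}$.

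A ball of radius $R$ in $\mathbb R^k$ has volume at most $(2\pi eR^2/k)^{k/2}$. The conditional probability that $f+\varepsilon\in\mathcal A_k$ is thus at most $(2e/(N_*\gamma_*))^{k/2}$. For large $C_2$, (A.2) gives $N_*\gamma_*\ge2e^3$, so this probability is at most $e^{-k}$. ∎

### B.6 Proof relating to Proposition A.3

In this proof, $x\lesssim x'$ means $x\le k^Cx'$. We discard $O(D)$ events, each of probability at most $e^{-k}$. By (A.1), we may suppose that $L_d\le L$ for a deterministic $L\lesssim1$. Call a unit *retained* if it is bent and its index is at most $M$.

*Few units are retained.* Given $\mathcal F_d$, the number retained in layer $d+1$ is binomial with mean at most $CML/\sigma_b\lesssim1$. By Chernoff's bound, we may suppose that it is at most a deterministic integer $K\lesssim1$.

*The other units are almost linear.* Put $u=cM^{2s}/L^2$. For $i>M$, Lemma A.2 and the inequality $e^x\le1+xe^x$ give
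$$
\mathbb E\big[\exp(u\,i^{-2s}[\nu_{d+1,i}]_{d+1}^2)\mid\mathcal F_d\big]\le1+Cu\,i^{-2s}L^3/\sigma_b .
$$
The product of these bounds over $i>M$ is at most $\exp(CML/\sigma_b)$. We may therefore suppose that
$$
\sum_{i>M}i^{-2s}[\nu_{d+1,i}]_{d+1}^2\le\frac{k+CML/\sigma_b}u\lesssim M^{-2s}.
$$
If $M=w$ the sum is empty, and otherwise $M^{-2s}=1/N$. Since $|\nu|^2\le N[\nu]_{d+1}^2$, in both cases
$$
\sum_{i>M}i^{-2s}|\nu_{d+1,i}|^2\lesssim1. \tag{B.4}
$$

*A comparison network.* Define vectors in $\mathbb R^N$ by $\tilde h_{0,j}=h_{0,j}$ and
$$
\tilde z_{d+1,i}=\sigma_b\beta_{d+1,i}+\sum_j\xi_{d+1,ij}\tilde h_{d,j},\qquad
\tilde h_{d+1,i}=\sigma_Ai^{-s}\times\begin{cases}(\tilde z_{d+1,i})_+&\text{if retained},\\1_{\{z_{d+1,i}(0)>0\}}\,\tilde z_{d+1,i}&\text{otherwise.}\end{cases}
$$
Each $\tilde h_{d,j}$ is $\mathcal F_d$-measurable, and
$$
|h_{d+1,i}-\tilde h_{d+1,i}|\le\sigma_Ai^{-s}\big(|z_{d+1,i}-\tilde z_{d+1,i}|+1_{\{i>M\}}|\nu_{d+1,i}|\big).
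$$

Put $\mathcal E_d^2=\sum_j|h_{d,j}-\tilde h_{d,j}|^2$. Given $\mathcal F_d$, the sum $\sum_ii^{-2s}|z_{d+1,i}-\tilde z_{d+1,i}|^2$ is the squared Hilbert norm of a centred Gaussian vector, and has mean at most $C\mathcal E_d^2$. We may therefore suppose that it is at most $Ck\mathcal E_d^2$. With (B.4), this gives $\mathcal E_{d+1}\lesssim1+\mathcal E_d$. By induction, $|f-\tilde z_{D,1}|\lesssim1$.

*Counting subspaces.* Let $\tilde V_0\subset\mathbb R^N$ consist of the affine functions. Suppose that $\tilde V_d$ contains the constants and all $\tilde h_{d,j}$. Then it contains all $\tilde z_{d+1,i}$. For a retained unit, let $\Sigma_i$ be the diagonal $0$–$1$ matrix that records where $\tilde z_{d+1,i}>0$. The space
$$
\tilde V_{d+1}=\tilde V_d+\sum_{i\text{ retained}}\Sigma_i\tilde V_d
$$
then contains all $\tilde h_{d+1,i}$.

All these spaces have dimension at most $q=(n+1)(K+1)^D$. By Sauer's lemma, a subspace of dimension at most $q$ produces at most $(N+1)^q$ matrices $\Sigma_i$. There are thus at most $(N+1)^{qKD}$ possibilities for $\tilde V_{D-1}$, and this list does not depend on $\mu$. Since $\tilde z_{D,1}\in\tilde V_{D-1}$, we take the list as $\mathcal V$. ∎

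### B.7 Proof relating to Proposition A.4

Write $f=\sigma_b\beta+\sum_j\xi_jh_j$ with $h_j=j^{-s}\psi_j$, where the $\psi_j\in\mathbb R^N$ are i.i.d. As in Appendix B.6, each $\psi_j$ belongs to one of at most $(N+1)^{n+1}$ fixed subspaces of dimension at most $n+1$.

Let $\mathcal V$ consist of all sums of $W_0=\mathrm{span}\{1,f_0\}$ and $2k$ such subspaces. Lemma A.1(c) applies with $T=Ck\log N\ge k$. Put $\mathcal A=\mathcal A(\mathcal V)$ and $t^2=9e^3T/k$.

Scan the units in order. *Select* $j$ if $\mathrm{dist}(h_j,W_{j-1})>t$, and in that case put $W_j=W_{j-1}+\mathbb Rh_j$. Otherwise put $W_j=W_{j-1}$. The selection depends only on the hidden layer.

*Case 1: at least $k$ units are selected.* Let $j_1<\dots<j_k$ be the first $k$ of them, and let $o_1,\dots,o_k$ be the corresponding new Gram–Schmidt directions. These directions lie in one member of $\mathcal V$. Acceptance therefore forces the vector $(\langle o_p,f+\varepsilon-f_0\rangle)_{p\le k}$ to have norm at most $3\sqrt T$.

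Given all other variables, this vector is an affine function of $(\xi_{j_1},\dots,\xi_{j_k})$. Its matrix is triangular, with diagonal entries exceeding $t$. The density and volume bounds of Appendix B.5 give acceptance probability at most $(9eT/(kt^2))^{k/2}=e^{-k}$.

*Case 2: fewer than $k$ units are selected.* Put
$$
a_j(\psi)=j^{-s}\,\mathrm{dist}(\psi,W_{j-1})/t,\qquad I_j=1_{\{a_j(\psi_j)>1\}},\qquad Q_j=a_j(\psi_j)^2(1-I_j).
$$
Let $\bar I_j$ and $\bar Q_j$ be the conditional means of $I_j$ and $Q_j$ given $\psi_1,\dots,\psi_{j-1}$.

For a fixed $\psi$, the sequence $j^sa_j(\psi)$ is non-increasing. Hence the indices with $a_j(\psi)>1$ form an initial segment $1,\dots,J$, and $a_j(\psi)\le((J+1)/j)^s$ for $j>J$. As $s>1/2$, it follows that $\sum_{j>J}a_j(\psi)^2\le C(J+1)$. Integrating over $\psi$ gives the pathwise inequality
$$
\sum_j\bar Q_j\le C\Big(1+\sum_j\bar I_j\Big).
$$

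Since $I_j,Q_j\in[0,1]$, the exponentials of the partial sums of $Q_j-2\bar Q_j$ and of $\bar I_j/2-I_j$ are supermartingales. By the maximal inequality, outside probability $2e^{-k}$,
$$
\sum_jQ_j\le2\sum_j\bar Q_j+k,\qquad\sum_j\bar I_j\le2\sum_jI_j+2k .
$$
In Case 2, these three inequalities give $\sum_jQ_j\le Ck$.

Now condition on such a hidden layer. Let $W$ be the final space of the scan, and let $g_j$ be the component of $h_j$ orthogonal to $W$. Then
$$
\Theta^2:=\sum_j|g_j|^2\le t^2\sum_jQ_j\le CT .
$$
The component of $f$ orthogonal to $W$ is $\sum_j\xi_jg_j$, which has norm at most $2\Theta$ with probability at least $3/4$. By Borell's isoperimetric inequality [14], outside probability $e^{-k}$ we can write $\xi=\xi'+v$, where $|\sum_j\xi_j'g_j|\le2\Theta$ and $\sum_jv_j^2\le2k$.

Maurey's lemma [19] says that $\sum_jv_jg_j$ is within $k^{-1/2}\sum_j|v_j||g_j|$ of the span of some $k$ of the $g_j$. By the Cauchy–Schwarz inequality, this distance is at most $\sqrt2\,\Theta$. Hence $f$ is within $4\Theta\le C\sqrt T$ of a member of $\mathcal V$.

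If also $|f-f_0|^2\ge Ck\log N$ with $C$ large, Lemma A.1(c) bounds the acceptance probability by $e^{-2T}$. Adding the exceptional probabilities completes the proof. ∎

## C Future research directions

- The first claim of Theorem 3.3 remains open for $D\ge3$. Its proof uses the low complexity of individual first-layer units.
- Theorem 3.1 leaves a logarithmic gap. It would be interesting to know whether $\sigma_b$ has a limit law after rescaling.
- Our lower bound on $\sigma_b$ does not cover a single input. In that case a very small bias scale also suppresses kinks, by collecting them at the origin.
- The cost of multilevel pseudo-marginal sampling could be studied jointly in $N$ and the target accuracy. Theorem 3.1 suggests starting the hierarchy no lower than level $(2s)^{-1}\log_2N$.
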